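# Computational Limits of Volume Optimality in Conformal Prediction with Unions of Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a real response, Gao, Shan, Srinivas and Vijayaraghavan showed that conformal prediction can match the volume of the best union of $k$ intervals, in polynomial time and from $O(k)$ samples. We study how far this extends to unions of $k$ axis-parallel boxes in a fixed dimension $d$. If computation is ignored, $O(k\log k)$ samples suffice. We prove that, for every $d\ge2$ and $\eta>0$, low-degree procedures need $k^{(d+1)/2-\eta}$ samples once the coverage slack is a small enough constant. The bound allows prediction sets of any shape.

Two polynomial-time algorithms match this exponent. The first uses $O(k^{3/2})$ samples for every distribution in the plane. The second uses $O(k^{(d+1)/2+\eta})$ samples for bounded densities on the cube in every dimension. For $d\ge3$, the noisy XOR assumption also gives a lower bound of $k^{d/2-\eta}$ against all polynomial-time procedures.

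## 1 Introduction

Conformal prediction turns observations $Y_1,\dots,Y_n$ into a set $\widehat C$ with the *coverage* property
$$\mathbb P(Y_{n+1}\in\widehat C)\ge1-\alpha, \tag{1}$$
whatever their common distribution $P$ may be (Vovk et al., 2005). Such a set is informative only if it is also small. Gao et al. (2025a) proved that no distribution-free method competes in volume with all measurable sets. They therefore introduced *restricted volume optimality*, in which the competitors come from a family of finite VC dimension.

For unions of $k$ intervals, their dynamic program runs in polynomial time and needs only as many samples as the VC bound asks for. They propose more general responses as future work. The direct analogue of their family in $\mathbb R^d$ consists of unions of $k$ axis-parallel boxes, and it has VC dimension $O(k\log k)$ for fixed $d$. However, the faces of $k$ boxes span a grid with about $k^d$ cells, and estimating the mass of every cell takes about $k^d$ samples.

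**Question:** *In a fixed dimension $d$, how many samples does an efficient conformal predictor need to match the volume of the best union of $k$ boxes?*

### 1.1 Our Results

**A Lower Bound Starting in the Plane.** We construct densities with values in $\{1/2,3/2\}$ on which low-degree procedures need $k^{(d+1)/2-\eta}$ samples (Theorem 2.3). Within this model, $d=1$ is the only dimension in which a near-linear sample size can suffice. For $d\geq3$, a special case of the construction gives the bound $k^{d/2-\eta}$ for all polynomial-time procedures, under the noisy XOR assumption (Theorem 2.5).

**Matching Algorithms.** A dynamic program with semidefinite programs at its leaves attains the exponent $3/2$ for every distribution on $\mathbb R^2$ (Theorem 3.2). A second algorithm attains the exponent $(d+1)/2+\eta$ in every dimension for bounded densities on the cube, a class that contains the hard distributions (Theorem 3.3). Both satisfy (1) for all distributions, and neither loses any factor in volume.

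| Setting | Low-degree lower bound | Polynomial-time upper bound |
|---|---|---|
| $d=2$, all distributions | $k^{3/2-\eta}$ | $k^{3/2}$ |
| $d\ge3$, bounded densities | $k^{(d+1)/2-\eta}$ | $k^{(d+1)/2+\eta}$ |
| $d\ge3$, all distributions | $k^{(d+1)/2-\eta}$ | $k^{(d+\lceil d/2\rceil)/2}$ |

The low-degree bound is unconditional, but it concerns a restricted class of procedures. It is evidence, and not proof, of hardness for all efficient algorithms. We do not close the gap in the last row.

### 1.2 Paper Organization

Section 2 gives the construction and the lower bounds. Section 3 gives the algorithms. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Lower Bounds

### 2.1 Problem Setting

The dimension $d$ and the level $\alpha\in(0,1)$ are fixed, and the observations are i.i.d. A *box* is a product of $d$ possibly degenerate intervals. Let $\mathcal B_k$ be the family of unions of at most $k$ boxes, which may overlap, and let
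$$\mathrm{OPT}_k(P,1-\alpha)=\inf\{\mathrm{vol}(C): C\in\mathcal B_k,\ P(C)\ge1-\alpha\}.$$

**Definition 2.1.** Let $\varepsilon\in(0,\alpha)$. A possibly randomized procedure $\widehat C$ is *$(k,\varepsilon)$-optimal* on a family $\mathcal P$ if the following hold for every $P\in\mathcal P$.

1. Coverage: $\mathbb P(Y_{n+1}\in\widehat C)\ge1-\alpha$.
2. Restricted volume optimality: $\mathrm{vol}(\widehat C)\le\mathrm{OPT}_k(P,1-\alpha+\varepsilon)$ with probability at least $1-\varepsilon$.

The output need not belong to $\mathcal B_k$. For $d=1$ and fixed $\varepsilon$, Gao et al. (2025a) achieve this guarantee with $n=O(k)$. For general $d$, their uniform convergence argument and an exhaustive search achieve it with $n=O(k\log k)$.

A procedure runs in *polynomial time* if it decides whether $y\in\widehat C$ in time polynomial in $n$ and $k$. It accesses real inputs through sign tests of rational polynomials of degree at most $d$. This suffices to compare volumes and approximate their ratios. For inputs with bounded density on the cube, polynomially many leading bits determine all these tests with high probability, so the procedure can be simulated on a Turing machine.

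### 2.2 The Hard Distributions

Let $d\ge2$, and fix integers $r\ge1$ and $B\ge2$. Divide $[0,1)^d$ into cells of side $B^{-r}$. A cell is a tuple $z=(z_1,\dots,z_d)$ of $r$-digit strings in base $B$. We write $z_i^{t}$ for the first $t$ digits of $z_i$.

For $2\le j\le d$ and $0\le t\le r$, define
$$\pi_{j,t}(z)=\big(z_1^{t},\,z_j^{r-t}\big).$$
There are $L=(d-1)(r+1)$ such maps, and the fibers of each are $B^r$ congruent boxes. Given tables $g_{j,t}:[B]^r\to\{\pm1\}$, put
$$G(z)=\prod_{j,t}g_{j,t}\big(\pi_{j,t}(z)\big).$$

For a point $y$, let $z(y)$ be its cell. Let $b(y)=\pm1$ record the half of the cell, along the first axis, that contains $y$. The distribution $P_g$ has density
$$1+\tfrac12f_g(y),\qquad f_g(y)=b(y)\,G(z(y)).$$
Thus a draw from $P_g$ consists of a uniform cell $Z$, a sign that equals $G(Z)$ with probability $3/4$, and a uniform position in the corresponding half-cell.

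Write $h(y)=\mathbb P(y\in\widehat C\mid Y_1,\dots,Y_n)$ for the inclusion probability of a procedure. Let $U$ be an independent uniform point of the cube. Volume optimality forces $h$ to correlate with $f_g$.

**Proposition 2.2.** *Let $k\ge4LB^r$ and $\varepsilon\le\varepsilon_0=\frac{1-\alpha}{10}\min\{2^{-L},\alpha\}$. For every $g$, a procedure that is $(k,\varepsilon)$-optimal at $P_g$ satisfies $\mathbb E[f_g(U)h(U)]\ge4\varepsilon$.*

### 2.3 Impossibility for Low-Degree Procedures

A *statistic of degree $D$* is a function
$$q(y)=\sum_{I\subset[n],\ |I|\le D}q_I\big(y,(Y_i)_{i\in I}\big),$$
where the $q_I$ are arbitrary measurable functions. Histograms and fixed-bandwidth kernel density estimates have degree one. A polynomial of degree $D$ in the cell counts of any fixed grid has degree $D$. Such statistics are the standard model for spectral and message-passing methods (Schramm and Wein, 2022).

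Draw all table entries independently and uniformly. Let $\|q\|^2=\mathbb E\,q(U)^2$, where the expectation is over $g$, the sample from $P_g$, and $U$.

**Theorem 2.3.** *Fix $d\ge2$ and $\eta>0$. Set $r=\lceil(d-1)/\eta\rceil$, $c=\eta/(8dr)$ and $B=\lfloor(k/(4L))^{1/r}\rfloor$, and fix $\varepsilon\le\varepsilon_0$. For all large $k$, all $n\le k^{(d+1)/2-\eta}$, and every square-integrable statistic $q$ of degree at most $k^c$, the following hold.*

1. *$|\mathbb E[f_g(U)q(U)]|\le k^{-\eta/10}\|q\|$.*
2. *No procedure with $\|h-q\|\le3\varepsilon$ is $(k,\varepsilon)$-optimal on the family $\{P_g\}$.*

A set of observations carries information about $G(z(U))$ only if some of its cells, together with $z(U)$, use every table entry an even number of times. Any fixed small collection of the maps $\pi_{j,t}$ leaves too many such configurations. Using all $r+1$ aspect ratios gives a connectivity constraint at every digit depth, and the sum of these constraints yields the exponent $(d+1)/2$.

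### 2.4 Impossibility for Polynomial-Time Procedures

When $r=1$, the function $G$ is a product of $d$ signs, one for each coordinate. This links the construction to a standard assumption (Feige, 2002; Alekhnovich, 2003; see Bangachev et al., 2024, for background).

**Assumption 2.4** (Noisy $d$-XOR). Let $x\in\{\pm1\}^N$ be uniform. An equation is a uniform $d$-subset $I\subset[N]$ with a sign that equals $\prod_{i\in I}x_i$ with probability $3/4$. For every $\eta>0$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $N^{d/2-\eta}$ independent equations from equations with uniform signs.

**Theorem 2.5.** *Let $d\ge3$, and fix $\varepsilon\le\frac{1-\alpha}{10}\min\{4^{1-d},\alpha\}$ and $\eta>0$. Under Assumption 2.4, no polynomial-time procedure with $n\le k^{d/2-\eta}$ is $(k,\varepsilon)$-optimal, for all large $k$, on the densities on $[0,1)^d$ bounded by $3/2$.*

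## 3 Polynomial-Time Algorithms

### 3.1 Conformalizing a Single Set

Both algorithms first compute a set $S$ and then draw $n'$ fresh observations. They output $\widehat C=S$ if at least $(1-\alpha)(n'+1)$ of these lie in $S$, and $\widehat C=\mathbb R^d$ otherwise. This is split conformal prediction with the score $\mathbb 1_S$.

**Proposition 3.1.** *The set $\widehat C$ satisfies (1) for every $P$. Let $n'\ge200\varepsilon^{-2}\log(5/\varepsilon)$. Suppose that, for each $C\in\mathcal B_k$ with $P(C)\ge1-\alpha+\varepsilon$, with probability at least $1-4\varepsilon/5$,*
$$\mathrm{vol}(S)\le\mathrm{vol}(C)\quad\text{and}\quad P(S)\ge1-\alpha+\varepsilon/10. \tag{2}$$
*Then $\widehat C$ is $(k,\varepsilon)$-optimal at $P$.*

### 3.2 Arbitrary Distributions: DP Meets SDP

For convenience, suppose there are four batches of $n$ observations, the last reserved for calibration. Set
$$\xi=\varepsilon/10,\qquad m=\lceil2dk/\xi\rceil,\qquad s=\lceil\sqrt m\,\rceil,\qquad T=((2d+4)s)^d.$$

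On each axis, mark the order statistics of the first batch with ranks $1$ and $\lceil jn/m\rceil$, $j\in[m]$. The *atoms* of the axis are the marked points and the open intervals between consecutive marks. There are at most $2m+1$ atoms, and each open atom has empirical mass at most $1/m$.

In this subsection a *cell* is a product of atoms. A *grid box* is a product of runs of consecutive atoms, and it is *small* if each run has at most $s$ atoms. Let $R_0$ be the largest grid box. A *guillotine partition* is obtained by repeatedly cutting a grid box into two grid boxes.

View a function on the cells of a small box $R$ as a matrix, with rows indexed by the first $\lceil d/2\rceil$ coordinates and columns by the rest. Its max-norm is
$$\|A\|_{\max}=\min\Big\{\max_{a,b}\|u_a\|_2\|v_b\|_2: A_{ab}=\langle u_a,v_b\rangle\Big\}.$$
Let $V(R,\ell)$ be the least volume of a union of cells in $R$ that contains at least $\ell$ points of the second batch and whose complement in $R$ is a product set. Semidefinite programming (Lemma B.3) gives a function $h_{R,\ell}:R\to[0,1]$, constant on cells, with
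$$\|1-h_{R,\ell}\|_{\max}\le2,\qquad \sum_{Y_i\in R}h_{R,\ell}(Y_i)\ge\ell-1,\qquad\int h_{R,\ell}\le(1+\xi)V(R,\ell). \tag{3}$$
The sum is over the second batch.

**Algorithm 1** (Dynamic programming with semidefinite leaves).

1. Set $DP(R,1,\ell)=\int h_{R,\ell}$ if $R$ is small and contains at least $\ell$ points of the second batch. Otherwise set it to $\infty$.
2. For $2\le t\le T$, compute
$$DP(R,t,\ell)=\min\{DP(R',t',\ell')+DP(R'',t-t',\ell-\ell')\},$$
over all cuts $R=R'\sqcup R''$ and all $t',\ell'$.
3. Minimize $DP(R_0,t,\ell)$ over $t\le T$ and $\ell\ge(1-\alpha+\varepsilon-3\xi)n$. Join the leaf functions of the minimizer into a function $H$, which is zero outside $R_0$. If the minimum is infinite, return $S=\mathbb R^d$.
4. Put $J=\lceil1/\xi\rceil$ and $H'=\lfloor JH/(1+\xi)\rfloor/J$. Cut every cell of positive volume into $J$ equal slices, numbered cyclically. Let $S_j$ contain all null cells and, in every other cell, $JH'$ consecutive slices starting from slice $j$.
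5. Return the set $S=S_j$ that contains the most points of the third batch.

**Theorem 3.2.** *Let $e_d=(d+\lceil d/2\rceil)/2$. There is a constant $C_d$ such that, if*
$$n\ge C_d\,\varepsilon^{-2}(k/\varepsilon)^{e_d},$$
*then conformalized Algorithm 1 runs in polynomial time and is $(k,\varepsilon)$-optimal for every distribution on $\mathbb R^d$.*

Since $e_2=3/2$, this matches Theorem 2.3 in the plane.

### 3.3 Bounded Densities: Removing One Digit at a Time

**Theorem 3.3.** *Fix $d\ge2$, $M\ge1$, $\varepsilon\in(0,\alpha)$ and $\eta>0$. There is a polynomial-time procedure with $n=O(k^{(d+1)/2+\eta})$ that satisfies (1) for every distribution and is $(k,\varepsilon)$-optimal for every density $p\le M$ on $[0,1)^d$.*

For $t\in\{0,\dots,r\}^d$, let $\Omega_t$ be the partition of the cube into boxes with sides $B^{-t_1},\dots,B^{-t_d}$. A function has *shape* $t$ if it is constant on these boxes. A shape $s$ is *admissible* if $s_i+s_j\le r$ whenever $i\ne j$.

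Let $\mathcal F_t$ consist of the finite products of $[-1,1]$-valued functions, each having an admissible shape $s\le t$. Write $\mathbf r=(r,\dots,r)$. When $B^r$ is somewhat larger than $k$, the indicator of the complement of any $C\in\mathcal B_k$ is close to a member of $\mathcal F_{\mathbf r}$.

Let $\bar p$ be the cell average of $p$ on $\Omega_{\mathbf r}$. The procedure maintains a function $\widehat p$ of shape $\mathbf r$ with values in $[0,M]$. It updates $\widehat p$ until the residual $\psi=(\bar p-\widehat p)/M$ is nearly orthogonal to $\mathcal F_{\mathbf r}$, and then returns a level set of $\widehat p$.

Algorithm 2 proposes the updates. Given a shape $t$ and a known weight $W$ of shape $\mathbf r$, it estimates the average $\phi$ of $\psi W$ on $\Omega_t$ from a fresh batch of Poisson$(n_0)$ size:
$$\widehat\phi(x)=\frac{|\Omega_t|}{M}\Big(\frac1{n_0}\sum_{Y_l\in x}W(Y_l)-\int_x\widehat p\,W\Big),\qquad x\in\Omega_t. \tag{4}$$

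**Algorithm 2** (Digit removal). Start with $t=\mathbf r$ and $W=1$. While $\tau=\max_it_i>r/2$, do the following.

1. Take the first $i$ with $t_i=\tau$, and let $t^-$ be $t$ with this entry reduced by one. Write the cells of $\Omega_t$ as $(u,z)$, with $u\in\Omega_{t^-}$ and $z\in[B]$.
2. Let $s_i=\tau-1$ and $s_j=r-\tau$ for $j\ne i$. Let $c(u)$ be the cell of $\Omega_s$ containing $u$.
3. From two independent copies of (4), compute
$$\widehat K_c(z,z')=\operatorname*{avg}_{u\subset c}\ \widehat\phi_1(u,z)\,\widehat\phi_2(u,z'),$$
and clip it to $[-1,1]$.
4. Branch over $z'\in[B]$. On each branch, multiply $W$ on the cell $(u,z)$ by $\widehat K_{c(u)}(z,z')$, and replace $t$ by $t^-$.

At the end, each branch outputs $W\cdot\mathrm{sign}(\widehat\phi)$, using one more batch. All branches share the same batches.

The first step explains the exponent. A grid with $k^d$ cells produces about $n^2/k^d$ nearly colliding pairs of observations, and that step needs about $k$ of them.

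## 4 Conclusion

Restricted volume optimality for unions of $k$ boxes needs only $O(k\log k)$ samples in every fixed dimension. The low-degree lower bound and the polynomial-time upper bounds instead meet at the exponent $(d+1)/2$. They do so for all distributions in the plane, and for bounded densities in every dimension.

Three questions remain. The first is the exponent for arbitrary distributions when $d\ge3$. The second is whether the planar lower bound follows from a standard hardness assumption. The third is the dependence on the slack: $\varepsilon_0$ in Theorem 2.3 is exponentially small in $1/\eta$, and the constant in Theorem 3.3 grows very quickly as $\eta\to0$.

## A Related Work

**Comparison to Gao et al. (2025a, 2025b).** The first paper supplies our notion of optimality and the idea of conformalizing a dynamic program indexed by coverage. Its impossibility theorem is statistical and concerns unrestricted competitors. The second paper treats balls and their unions in high dimension, with an approximation factor in volume. Its hardness results require growing dimension and an output that is itself a ball. Our lower bounds hold in fixed dimension and allow any output. We know of no earlier bound of this kind for prediction sets.

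**Comparison to Daniely et al. (2013) and Barak and Moitra (2016).** These works derive gaps between statistical and efficient sample sizes from random constraint satisfaction. Theorem 2.5 adapts their approach. With one table per coordinate, that approach gives the exponent $d/2$ and hence no gap in the plane. The additional factor $\sqrt k$ in Theorem 2.3 comes from boxes of intermediate aspect ratios.

**Comparison to work on butterfly structure.** Pătraşcu (2011) encoded the edges of a butterfly network as rectangles defined by digit prefixes. Künnemann (2022) used prefix encodings to prove running-time bounds for computing the volume of a union of boxes. For $d=2$, our function $G$ is a rank-one butterfly matrix in the sense of Li et al. (2015). Singh et al. (2025) study the completion of such matrices empirically, without proving sample bounds.

**Other related work.** Minimum volume sets over VC classes were analyzed by Scott and Nowak (2006). Diakonikolas et al. (2018) learn histograms on $k$ disjoint boxes efficiently from near-linear samples, whereas our hard instances rely on overlap. Even covers are a standard tool for random XOR (Feige et al., 2006). Known failures of the low-degree heuristic are listed by Schmidhuber and Hastings (2026, Remark 11.8).

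Our algorithms use several existing ideas. Lemma B.2 is the partition of Overmars and Yap (1991), which we reprove in the form needed. Generalization through the max-norm follows Srebro and Shraibman (2005). Gram matrices of unbalanced unfoldings appear in tensor completion (Montanari and Sun, 2018). The outer loop in Theorem 3.3 follows Trevisan et al. (2009) and Gopalan et al. (2023).

## B Proofs

The lemmas stated below are proved in Appendix B.5.

### B.1 Proof of Theorem 2.3

A nonempty indexed family of cells, with repetitions allowed, is an *even cover* if every fiber of every $\pi_{j,t}$ contains an even number of its members.

**Lemma B.1.** *Let $Z_0,\dots,Z_n$ be independent uniform cells. Put $\theta=\frac{(d+1)r-(d-1)}2$ and $\kappa=n(D+1)^{2dr}B^{-\theta}$. Let $\mathcal E$ be the event that $(Z_i)_{i\in\{0\}\cup I}$ is an even cover for some $I\subset[n]$ with $|I|\le D$. Then $\mathbb P(\mathcal E)\le2\kappa$.*

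*Proof of Theorem 2.3.* Let $D=\lfloor k^c\rfloor$, $Z_0=z(U)$, $Z_i=z(Y_i)$ and $b_i=b(Y_i)$. We can write $b_i=G(Z_i)\zeta_i$, where the $\zeta_i$ are independent signs of mean $1/2$.

Let $\mathcal Z$ be the $\sigma$-field generated by $U$, the cells $Z_i$, and the relative positions of the $Y_i$ within their half-cells. It is independent of $g$ and the $\zeta_i$. Given $\mathcal Z$, the value $q(U)$ is a multilinear polynomial of degree at most $D$ in $b_1,\dots,b_n$. For each monomial,
$$\mathbb E\Big[f_g(U)\prod_{i\in I}b_i\,\Big|\,\mathcal Z\Big]=b(U)\,2^{-|I|}\ \mathbb E_g\prod_{i\in\{0\}\cup I}G(Z_i).$$
This vanishes unless $(Z_i)_{i\in\{0\}\cup I}$ is an even cover. Since $\mathcal E\in\mathcal Z$,
$$|\mathbb E[f_g(U)q(U)]|=|\mathbb E[f_g(U)q(U)\mathbb 1_{\mathcal E}]|\le\sqrt{2\kappa}\,\|q\|.$$

Our parameters give $B^\theta=\Omega(k^{(d+1)/2-\eta/2})$ and $(D+1)^{2dr}=O(k^{\eta/4})$. Hence $\kappa=O(k^{-\eta/4})$, which proves the first claim.

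If $\|h-q\|\le3\varepsilon$, then $\|q\|\le2$, and so $\mathbb E[f_g(U)h(U)]\le3\varepsilon+2k^{-\eta/10}<4\varepsilon$ for large $k$. The second claim follows from Proposition 2.2, averaged over $g$. ∎

### B.2 Proof of Theorem 2.5

Suppose that such a procedure exists. Take $r=1$, so that $L=2(d-1)$. Put $B=\lfloor N/d\rfloor$ and $k=4LB$, and fix $d$ disjoint blocks of $B$ variables.

From $N^{d/2-\eta/2}$ equations, keep those with exactly one variable in each block. Each equation is kept with probability bounded away from zero, so at least $n+1$ remain with probability $1-o(1)$. Identify a kept equation with a pair $(z,b)\in[B]^d\times\{\pm1\}$, and replace it by a uniform point of that half-cell.

If the signs are planted, these points are i.i.d. from a distribution $P_g$ for which $G(z)$ is the product of the $d$ selected variables. If the signs are uniform, the points are uniform on the cube.

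Compute $\widehat C$ from the first $n$ points. Let $Y$ be the next point, and let $Y'$ be its translate into the other half of its cell. Put $\Delta=\mathbb 1\{Y\in\widehat C\}-\mathbb 1\{Y'\in\widehat C\}$.

With uniform signs, $\mathbb E\Delta=0$. With planted signs, $Y$ and $Y'$ have densities $1\pm f_g/2$, so $\mathbb E\Delta=\mathbb E[f_g(U)h(U)]\ge4\varepsilon$ by Proposition 2.2. Accepting with probability $(1+\Delta)/2$ has advantage at least $2\varepsilon-o(1)$. This contradicts Assumption 2.4. ∎

### B.3 Proof of Theorem 3.2

**Lemma B.2.** *If $C'$ is a union of $k\le m$ grid boxes, then $R_0$ has a guillotine partition into at most $T$ small boxes $R$ such that every $R\setminus C'$ is a product set.*

**Lemma B.3.** *If a small box $R$ contains at least $\ell$ points of the second batch, then a function satisfying (3) can be computed in polynomial time.*

We also use two standard facts.

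- For a class of VC dimension $v$, we have $\sup_A|\mathbb P_n(A)-P(A)|=O(\sqrt{(v+\log(1/\delta))/n})$ with probability at least $1-\delta$ (Devroye and Lugosi, 2001).
- By Grothendieck's inequality, a matrix of max-norm at most $1$ lies in $2\,\mathrm{conv}\{uv^\top: u,v\text{ sign vectors}\}$ (see Srebro and Shraibman, 2005).

*Proof of Theorem 3.2.* The table has $O(m^{2d}Tn)$ entries, so the running time is polynomial. Fix $C\in\mathcal B_k$ with $P(C)\ge1-\alpha+\varepsilon$. We verify (2) in four steps. Each fails with probability at most $\varepsilon/5$ when $C_d$ is large.

*Discretization.* Replace each side of each box of $C$ by the union of the atoms it contains. This gives a union $C'\subset C$ of at most $k$ grid boxes. Every point of $C\setminus C'$ has, for some $i$, its $i$th coordinate in a set $E_i$ made of at most $2k$ open atoms and the two outer half-lines. The first batch gives $E_i$ mass at most $2k/m\le\xi/d$. By the VC inequality for unions of $2k+2$ intervals, its true mass is at most $2\xi/d$. Thus $P(C')\ge1-\alpha+\varepsilon-2\xi$.

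*Optimization.* By Hoeffding's inequality, $C'$ contains at least $(1-\alpha+\varepsilon-3\xi)n$ points of the second batch. Take the partition of Lemma B.2, and assign to each leaf $R$ the number of these points in $C'\cap R$. This is a feasible choice in Step 3 of the algorithm. Writing $\mathbb P_n$ for the empirical distribution of the second batch, (3) gives
$$\int H\le(1+\xi)\mathrm{vol}(C'),\qquad \mathbb P_nH\ge1-\alpha+\varepsilon-3\xi-\frac Tn\ge1-\alpha+\varepsilon-4\xi.$$

*Generalization.* Consider the functions that vanish outside $R_0$ and equal a rank-one sign matrix on each box of some partition of $R_0$ into at most $T$ small boxes. They form a finite class $\mathcal G$ that depends only on the first batch, with
$$\log|\mathcal G|=O\big(T(s^{\lceil d/2\rceil}+\log m)\big)=O(m^{e_d}).$$
On each leaf, $(1-H)/4$ is a mixture of rank-one sign matrices. Taking the product of these mixtures shows that $\mathbb 1_{R_0}-H\in4\,\mathrm{conv}(\mathcal G)$. Also $\mathbb 1_{R_0}\in\mathcal G$. Hoeffding's inequality and a union bound give
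$$|\mathbb P_nH-PH|\le5\max_{F\in\mathcal G}|\mathbb P_nF-PF|\le\xi.$$

*Rounding.* Every $S_j$ has volume $\int H'\le\mathrm{vol}(C)$. Moreover, $\frac1J\sum_j\mathbb 1_{S_j}\ge H'\ge H-2\xi$ pointwise. Some $S_j$ therefore has mass at least $1-\alpha+\varepsilon-7\xi$. The third batch estimates all $J$ masses within $\xi$, so $P(S)\ge1-\alpha+\varepsilon-9\xi=1-\alpha+\varepsilon/10$.

Proposition 3.1 completes the proof. ∎

### B.4 Proof of Theorem 3.3

Inner products and norms are taken with respect to Lebesgue measure on the cube.

**Lemma B.4.** *Let $\xi\in(0,1)$ and $B^{r-d}\ge k\xi^{-d-1}$. For each $C\in\mathcal B_k$ inside the cube, there is a set $C'$ with $1-\mathbb 1_{C'}\in\mathcal F_{\mathbf r}$ and $\mathrm{vol}(C\triangle C')\le\xi+(1+2\xi)^d-1$.*

**Lemma B.5.** *For each $\gamma\in(0,1)$ there is $\gamma'=\gamma'(\gamma,d,r)\in(0,\gamma]$ with the following property. Suppose that $\langle\psi,F\rangle\ge\gamma$ for some $F\in\mathcal F_{\mathbf r}$, and that $n_0\ge C(\gamma,\delta,d,r)B^{(d+1)r/2}$. Then, with probability at least $1-\delta$, one of the outputs $H$ of Algorithm 2 satisfies $\langle\psi,H\rangle\ge\gamma'$. There are at most $B^{dr}$ outputs, each of shape $\mathbf r$ with $|H|\le1$.*

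*Proof of Theorem 3.3.* Choose $\xi$ so that the error bound in Lemma B.4 is at most $\varepsilon/(4M)$. Choose $r>d$ with $\frac{d+1}2\cdot\frac r{r-d}\le\frac{d+1}2+\eta$, and put $B=\lceil(k\xi^{-d-1})^{1/(r-d)}\rceil$. Then
$$B^{(d+1)r/2}=O(k^{(d+1)/2+\eta}),\qquad MB^{-dr}\le M\xi\le\varepsilon/4.$$
Let $\gamma=\varepsilon/(8M)$. Start from $\widehat p=0$, and perform at most $\lceil4/\gamma'^2\rceil+1$ rounds of the following steps.

1. Sort the cells of $\Omega_{\mathbf r}$ by decreasing $\widehat p$. Let $S$ be the shortest initial segment with $\int_S\widehat p\ge1-\alpha+\varepsilon/4$, or the whole cube if there is none.
2. Run Algorithm 2, and add $-\mathbb 1_S$ to its outputs. From $O(\log B)$ fresh observations, estimate $\langle\psi,H\rangle$ within $\gamma'/4$ for every listed $H$.
3. If all estimates are below $3\gamma'/4$, stop. Otherwise choose an $H$ whose estimate is at least $3\gamma'/4$, and replace $\widehat p$ by $\widehat p+M\gamma'H/2$, clipped to $[0,M]$.

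Return the last $S$. If a Poisson batch would exceed $2n_0$ observations, return the cube instead. The number of batches is bounded, so the sample size and running time are as claimed. With suitable constants, with probability at least $1-4\varepsilon/5$, no batch is too large and every estimate and every use of Lemma B.5 succeeds. We work on this event.

Each update uses an $H$ with $\langle\psi,H\rangle\ge\gamma'/2$, so it lowers $\|\psi\|_2^2$ by at least $\gamma'^2/4$. Clipping cannot increase this norm, because $0\le\bar p\le M$. Initially $\|\psi\|_2^2\le1$, so the loop stops in Step 3.

At that time, every listed $H$ has $\langle\psi,H\rangle<\gamma'$. The class $\mathcal F_{\mathbf r}$ is closed under negation, so Lemma B.5 gives $|\langle\psi,F\rangle|<\gamma$ for all $F\in\mathcal F_{\mathbf r}$.

Let $C\in\mathcal B_k$ have $P(C)\ge1-\alpha+\varepsilon$. We may intersect it with the cube. Applying the last bound to $F=1$ and $F=1-\mathbb 1_{C'}$, with $C'$ from Lemma B.4, gives
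$$\int_C\widehat p\ge P(C)-2M\gamma-M\,\mathrm{vol}(C\triangle C')\ge1-\alpha+\varepsilon/2.$$
Hence the initial segment in Step 1 exists. Each cell has $\widehat p$-mass at most $\varepsilon/4$, so $\int_S\widehat p<\int_C\widehat p$. Since $S$ maximizes $\int\widehat p$ among sets of volume at most $\mathrm{vol}(S)$, it follows that $\mathrm{vol}(S)<\mathrm{vol}(C)$.

Finally, $-\mathbb 1_S$ was listed, so
$$P(S)=\int_S\widehat p+M\langle\psi,\mathbb 1_S\rangle\ge1-\alpha+\varepsilon/4-M\gamma'\ge1-\alpha+\varepsilon/8.$$
This proves (2), and Proposition 3.1 applies. ∎

### B.5 Proofs of Propositions 2.2 and 3.1 and Lemmas B.1–B.5

*Proof of Proposition 2.2.* Absorb $b(y)$ into the factor indexed by $(2,r)$. Then $f_g$ is a product of $L$ sign functions, and each level set of each factor is a union of at most $B^r$ boxes.

The set $\{f_g=-1\}$ has volume $1/2$ and is divided among $2^{L-1}$ sign patterns. One pattern therefore occupies a set $E$ of volume at least $2^{-L}$. Its complement in the cube is the set where some factor differs from the pattern, which is a union of at most $LB^r$ boxes.

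Let $\mu=\min\{2^{-L},\alpha\}\le1/4$. Intersect $E$ with a half-space $\{y_1<a\}$ so that its volume becomes $\mu$. The complement $C_0$ of this intersection in the cube satisfies
$$C_0\in\mathcal B_{LB^r+1},\qquad\mathrm{vol}(C_0)=1-\mu,\qquad P_g(C_0)=1-\mu/2.$$

Put $v=1-\alpha-3\varepsilon\le1-\mu$ and $u(x)=\mathrm{vol}(C_0\cap\{y_1\le x\})/(1-\mu)$. Choose a uniformly random arc of length $v/(1-\mu)$ in $\mathbb R/\mathbb Z$, and keep the points of $C_0$ for which $u(y_1)$ lies in the arc. The result has volume $v$. It is the intersection of $C_0$ with a union of at most two slabs, so it belongs to $\mathcal B_k$. Its expected mass is
$$v\,\frac{1-\mu/2}{1-\mu}\ge v\Big(1+\frac\mu2\Big)\ge1-\alpha+\varepsilon,$$
where we used $(1-\alpha)\mu/2\ge5\varepsilon$. Thus $\mathrm{OPT}_k(P_g,1-\alpha+\varepsilon)\le v$.

An optimal procedure therefore has $\mathbb E\,h(U)\le v+\varepsilon=1-\alpha-2\varepsilon$. Its coverage equals $\mathbb E\,h(U)+\frac12\mathbb E[f_g(U)h(U)]$ and is at least $1-\alpha$. The claim follows. ∎

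*Proof of Proposition 3.1.* A miss requires that the test point lie outside $S$, and that at most $\alpha(n'+1)$ of the $n'+1$ calibration and test points do so. By exchangeability, this has probability at most $\alpha$.

If (2) holds, Hoeffding's inequality gives $\widehat C=S$ except with probability $e^{-n'\varepsilon^2/200}\le\varepsilon/5$. So $\mathbb P(\mathrm{vol}(\widehat C)\le\mathrm{vol}(C))\ge1-\varepsilon$ for each feasible $C$. Let $\mathrm{vol}(C)$ decrease to the infimum, and use continuity of probability. ∎

*Proof of Lemma B.1.* Removing an even cover from a larger one leaves an even cover. Hence every member of an even cover belongs to a minimal one. Consider a minimal even cover with $N\ge2$ members, and let $c_{i,t}$ be the number of distinct prefixes $z_i^t$ among them. We claim that, for $0\le t\le r$,
$$(c_{1,t}-1)+\sum_{j=2}^d(c_{j,r-t}-1)\le(d-1)\Big(\frac N2-1\Big). \tag{5}$$

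Form a graph whose vertices are the prefixes counted in (5), labeled by their coordinates. Each member $z$ contributes a star with the edges $\{z_1^t,z_j^{r-t}\}$, $2\le j\le d$. An edge is a value of some $\pi_{j,t}$, so it is contributed at least twice. There are therefore at most $(d-1)N/2$ distinct edges.

Suppose two members lie in the same fiber of some $\pi_{j,t'}$. If $t'\ge t$, their stars share the vertex $z_1^t$. If $t'\le t$, they share the vertex $z_j^{r-t}$. Thus no fiber meets two components, and the members in any one component form an even cover. By minimality, the graph is connected. It has at most $(d-1)N/2+1$ vertices, which is (5).

Since $c_{i,0}=1$, summing (5) over $t$ gives
$$\sum_{i=1}^d\sum_{t=1}^r(c_{i,t}-1)\le\frac{(r+1)(d-1)}2\,(N-1).$$

The *pattern* of $N$ cells records, for each $i$ and $t$, their partition by the prefix $z_i^t$. It determines whether they form a minimal even cover, and there are at most $N^{drN}$ patterns. A family with a given pattern is specified by one digit for each class of each partition. So $N$ independent uniform cells have a given minimal pattern with probability at most
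$$B^{\sum_{i,t}c_{i,t}-drN}=B^{\sum_{i,t}(c_{i,t}-1)-dr(N-1)}\le B^{-\theta(N-1)},$$
where the sums are over $i\in[d]$ and $t\in[r]$. A union bound gives
$$\mathbb P(\mathcal E)\le\sum_{N=2}^{D+1}n^{N-1}N^{drN}B^{-\theta(N-1)}\le\sum_{N\ge2}\kappa^{N-1}.$$
This is at most $2\kappa$ if $\kappa\le1/2$. For larger $\kappa$ the claim is trivial. ∎

*Proof of Lemma B.2.* On each axis, a grid box has two *ends*: the positions just before its first atom and just after its last. A box *splits* a run of atoms if one of its ends lies between two atoms of the run. If it does not, the run is contained in its side or is disjoint from it.

On each axis, make base cuts after every $s$th atom and at every $s$th end in sorted order, counting multiplicity. This gives at most $1+(2m+1)/s+2k/s\le6s$ runs. Each has at most $s$ atoms and is split by at most $s$ boxes.

Now process the axes in order. Suppose that runs $J_1,\dots,J_{i-1}$ have been chosen. At most $(i-1)s$ boxes split one of them. Within the piece these runs define, cut axis $i$ at its base cuts and at both ends of each of those boxes. This gives at most $(2d+4)s$ runs, so the final guillotine partition has at most $T$ leaves, all small.

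In a leaf $R=J_1\times\dots\times J_d$, each box splits at most one $J_i$, since all later axes were cut at its ends. Its intersection with $R$ is therefore empty or a slab $\{y\in R:y_i\in I\}$. The complement of a union of slabs is a product set. ∎

*Proof of Lemma B.3.* For each $w$ that is zero or the volume of a cell of $R$, consider the following program in the cell values of a function $H$. Fix $H=0$ on cells of volume greater than $w$, and impose
$$0\le H\le1,\qquad\sum_{Y_i\in R}H(Y_i)\ge\ell,\qquad\|1-H\|_{\max}\le1.$$
Minimize $\int H/w$, or the constant $0$ if $w=0$.

The norm constraint says that $1-H$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most $1$. So this is a bounded semidefinite program, and its objective coefficients lie in $[0,1]$. To any inverse-polynomial accuracy, the ellipsoid method either correctly reports infeasibility or finds a nearly feasible point whose objective is nearly as small as the optimum. At sufficient accuracy, clipping this point to $[0,1]$ gives the first two inequalities in (3), with objective error at most $\xi$. Keep the solution of least integral over all $w$.

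Let $A$ attain $V(R,\ell)$, and let $w$ be the largest volume of a cell in $A$, or zero if $A$ is empty. The matrix $1-\mathbb 1_A$ is an outer product of two zero-one vectors, so $\mathbb 1_A$ is feasible for this $w$. The corresponding solution has integral at most $V(R,\ell)+\xi w\le(1+\xi)V(R,\ell)$. ∎

*Proof of Lemma B.4.* Discard the boxes of volume less than $\xi/k$, which removes volume at most $\xi$. For a remaining box with side lengths $\ell_i$, let $s_i$ be the least integer with $B^{-s_i}\le\xi\ell_i$. Then $B^{\sum_is_i-d}<k\xi^{-d-1}\le B^{r-d}$. Hence $\sum_is_i\le r$, and $s$ is admissible.

Replace the box by the union of the cells of $\Omega_s$ that meet it, and let $C'$ be the union of these enlarged boxes. Then $1-\mathbb 1_{C'}\in\mathcal F_{\mathbf r}$.

Each enlarged box lies in the concentric dilate of the original by the factor $1+2\xi$. On a line, dilating finitely many intervals in this way multiplies the length of their union by at most $1+2\xi$, because each dilate lies in the dilate of its connected component. Apply this along each axis, using Fubini's theorem. The volume added is at most $(1+2\xi)^d-1$. ∎

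*Proof of Lemma B.5.* There are at most $dr$ steps, and $|W|\le1$ throughout. This gives the claims about the number and form of the outputs.

Put $\gamma_0=\gamma$ and $\gamma_{l+1}=\gamma_l^4/2$. We find a branch on which, after $l$ steps,
$$\langle\phi,F\rangle\ge\gamma_l\quad\text{for some }F\in\mathcal F_t. \tag{6}$$
This holds initially. Each choice of branch will depend only on batches already used, and we condition on those batches.

*Separating the last digit.* A largest entry of $t$ is reduced at each step, so all entries are at least $\tau-1\ge r-\tau$. Hence the shape $s$ in Step 2 is admissible and satisfies $s\le t^-$. Any factor of $F$ with depth $\tau$ on axis $i$ has depth at most $r-\tau$ on the other axes. Therefore
$$F(u,z)=F_0(u)\,F_1(c(u),z),\qquad F_0\in\mathcal F_{t^-},\quad|F_1|\le1.$$

Below, subscripted expectations denote uniform averages. Define
$$K_c(z,z')=\mathbb E_{u\subset c}\,\phi(u,z)\phi(u,z'),\qquad a_c(z)=\mathbb E_{u\subset c}\,\phi(u,z)F_0(u).$$
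Both are bounded by $1$ in absolute value. Two applications of Cauchy–Schwarz give
$$\begin{aligned}
\mathbb E_{z'}\big|\mathbb E_z\,a_c(z)K_c(z,z')\big|
&\ge\mathbb E_{z,z'}\,a_c(z)a_c(z')K_c(z,z')\\
&=\mathbb E_{u\subset c}\big(\mathbb E_z\,\phi(u,z)a_c(z)\big)^2\\
&\ge\big(\mathbb E_z\,a_c(z)^2\big)^2
\ \ge\ \big(\mathbb E_z\,a_c(z)F_1(c,z)\big)^4 .
\end{aligned}$$
By Jensen's inequality and (6), the average of the right side over $c$ is at least $\gamma_l^4$. Suppose that
$$\mathbb E_{c,z,z'}\big|\widehat K_c(z,z')-K_c(z,z')\big|\le\gamma_l^4/2. \tag{7}$$
Then some $z'$ satisfies $\mathbb E_c|\mathbb E_z\,a_c(z)\widehat K_c(z,z')|\ge\gamma_{l+1}$. Let $\sigma(c)$ be the sign of the inner average. On this branch the new function is $\phi'(u)=\mathbb E_z\,\phi(u,z)\widehat K_{c(u)}(z,z')$, and so $\langle\phi',F_0\sigma\rangle\ge\gamma_{l+1}$. Since $\sigma$ has the admissible shape $s$, we have $F_0\sigma\in\mathcal F_{t^-}$. This restores (6).

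*Sampling error.* By Poissonization, the entries of (4) are independent. They are unbiased, and since $p\le M$, their variances are at most $\nu=|\Omega_t|/n_0$. Each $c$ contains $N=|\Omega_t|/(B|\Omega_s|)\ge1$ cells $u$. Before clipping, $\widehat K_c(z,z')$ is therefore unbiased, with variance at most
$$\frac{2\nu+\nu^2}N\le2\rho+\rho^2,\qquad\rho=\frac\nu{\sqrt N}.$$
Moreover,
$$\rho^2=\frac{B\,|\Omega_t|\,|\Omega_s|}{n_0^2}\le\frac{B^{d\tau+\tau+(d-1)(r-\tau)}}{n_0^2}=\frac{B^{2\tau+(d-1)r}}{n_0^2}\le\frac{B^{(d+1)r}}{n_0^2}.$$
Clipping cannot increase the error. If the constant in $n_0$ is large, Markov's inequality gives (7) with probability at least $1-\delta/(dr+1)$.

*The final step.* When the loop ends, $|\Omega_t|\le B^{dr/2}$, so the expectation of $\|\widehat\phi-\phi\|_1$ is at most $(B^{dr/2}/n_0)^{1/2}$. With probability at least $1-\delta/(dr+1)$, this error is at most $\gamma_l/4$. By (6), $\|\phi\|_1\ge\gamma_l$, and hence
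$$\langle\psi,W\,\mathrm{sign}(\widehat\phi)\rangle=\langle\phi,\mathrm{sign}(\widehat\phi)\rangle\ge\|\phi\|_1-2\|\widehat\phi-\phi\|_1\ge\gamma_l/2.$$
A union bound over the steps proves the lemma with $\gamma'=\gamma_{dr}/2$. ∎
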